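\documentclass[11pt,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Fmin}{F_{\min}}
\newcommand{\Fpara}{F_{\text{para}}}
\newcommand{\Egs}{E_{\text{gs}}}
\newcommand{\qEA}{q_{\text{EA}}}

\begin{document}

\title{Re-entrance of the Paramagnetic Solution in the Plaquette Cluster Variational Method on the 2D Edwards-Anderson Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the global minimum of the plaquette Cluster Variational Method (CVM) free energy of the two dimensional Edwards-Anderson model at low temperature. On small samples this minimum has been seen to magnetize on cooling and then to become paramagnetic again. We show that such a return has a topological mechanism. For generic couplings the zero temperature CVM cuts the sample into rigid domains, and a parity rule on their holes determines which ones magnetize, up to one marginal case. When the contours separating the domains are not nested, the minimum is exactly paramagnetic below a positive temperature. In large samples the return is never complete. It is nevertheless strong enough to destroy the ferromagnetic solution at arbitrarily weak disorder. In the $\pm J$ model with a fraction $p\to0$ of negative bonds, the order parameter of the global minimum falls from $1$ to $0$ on cooling through $T_*\simeq 974\,p^3/(3\ln2)$.
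\end{abstract}

\maketitle

\section{Introduction}

Consider $N=n^2$ Ising spins on an $n\times n$ square lattice with free boundaries, with Hamiltonian
\[
\mathcal H(s)=-\sum_{\langle i,j\rangle}J_{ij}s_is_j
\]
and fixed non zero couplings. Independent random couplings give the 2D Edwards-Anderson (EA) model. Kikuchi's Cluster Variational Method (CVM) \cite{kikuchi} estimates its marginals by minimizing a free energy that depends on one probability distribution per plaquette. Generalized Belief Propagation (GBP) \cite{yedidia} and the Double Loop algorithm \cite{HAK} search for this minimum.

Dom\'\i nguez, Lage-Castellanos, Mulet, Ricci-Tersenghi and Rizzo \cite{source} compared these algorithms on $16\times16$ samples with $J=\pm1$. On cooling, a magnetized solution appears and has the lowest free energy, but only in a window of temperatures. Below the window the paramagnetic solution wins again. Later work has concentrated on the upper end of the window, which is attributed to regions of low frustration \cite{zhou,replica}, and on its interior, where the magnetized solutions describe metastable states \cite{meta}. We know of no theory of the lower end. Why does the paramagnet come back, in which samples, and at what temperature?

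Some ingredients of the answer are known. Region based free energies become linear programs at $T=0$ \cite{weiss}. The program that arises here is, up to signs, the one used to decode cycle codes, whose vertices were shown to be half-integral by Axvig \cite{axvig}. For the Bethe approximation, it is understood that frustrated cycles pull magnetizations towards zero, while the entropy of a graph with several cycles is not concave and pushes them away from zero \cite{weller,watanabe}. We find a similar competition in the plaquette approximation, but its cycles are not given in advance. They surround holes that the minimizer itself opens in the lattice. The effect is distinct from the physical re-entrance of random bond models near their critical disorder \cite{thomas}.

In Sec.~\ref{cvm} we define the free energy and check that the paramagnetic solution is unique. In Sec.~\ref{zero} we express the zero temperature entropy through Euler characteristics. In Sec.~\ref{single} we obtain the criterion for re-entrance on single instances (Theorem~\ref{th:single}). In Sec.~\ref{large} we show that a positive density of magnetized sites survives in large samples, uniformly as $T\to0$ (Theorem~\ref{th:large}). In Sec.~\ref{weak} we prove that there is a re-entrant transition in the thermodynamic limit of the weakly disordered $\pm J$ model, and compute its temperature to leading order (Theorem~\ref{th:weak}). Sec.~\ref{end} contains our conclusions.

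\section{Plaquette-CVM and its paramagnetic solution}
\label{cvm}

A \emph{belief} $b$ is a family of distributions $b_P$ on the spins of the plaquettes $P$, with equal marginals on shared links. Let $m_i$ be the mean of $s_i$, and $\qEA=N^{-1}\sum_im_i^2$. Let $x_L$ be the probability that the link $L=\langle i,j\rangle$ is \emph{broken}, that is, $J_Ls_is_j<0$. For a set of links we write $x(A)=\sum_{L\in A}x_L$. Dropping a constant from the energy, the CVM free energy is
\begin{equation}
F=E-TS,\qquad E=2\sum_L|J_L|x_L,\qquad
S=\sum_PH_P-{\sum_L}'H_L+{\sum_i}'H_i .
\label{eq:F}
\end{equation}
Here $H$ is the Shannon entropy, and primed sums omit the boundary links and sites, whose counting numbers vanish. A \emph{minimizer} always means a global minimizer of $F$, and $\Fmin$ is its free energy.

We denote by $h(m)$ the entropy of a spin of mean $m$, and put $\phi(m)=\ln2-h(m)$. Then $\phi''\ge1$ and $\phi(m)=m^2/2+O(m^4)$. We will often use Hoffman's bound \cite{hoffman}: for a fixed solvable system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times its largest violation of the system.

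A belief is \emph{symmetric} if it is invariant under $s\to-s$. The \emph{paramagnetic solution} is the symmetric belief of lowest free energy, $\Fpara$. The Dual algorithm \cite{dual}, used in \cite{source} to compute it, iterates
\begin{equation}
\tanh U_{P\to L}=\prod_{L'\in P\setminus L}\tanh K_{L'\to P},\qquad
K_{L\to P}=J_L/T+U_{P'\to L},
\label{eq:dual}
\end{equation}
where $P'$ is the other plaquette containing $L$. The last term is absent on the boundary. The following lemma shows that the two descriptions agree.

\begin{lemma}
For every $T>0$ the paramagnetic solution is unique, and the parallel iteration of (\ref{eq:dual}) converges to it.
\end{lemma}

\begin{proof}
Write the three factors in (\ref{eq:dual}) as $\pm e^{-t_a}$. Differentiation gives
\begin{equation}
\sum_{L'\in P\setminus L}\left|\frac{\partial U_{P\to L}}{\partial K_{L'\to P}}\right|
=\frac{\sinh t_1+\sinh t_2+\sinh t_3}{\sinh(t_1+t_2+t_3)}<1 .
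\label{eq:contr}
\end{equation}
If a factor vanishes, the sum is the modulus of the product of the other two, again below $1$. Also $|U_{P\to L}|\le|K_{L'\to P}|$ for the link $L'$ opposite to $L$. Let $d_{P,L}$ count the plaquettes in the straight row from $P$ to the boundary, going away from $L$. The compact convex set $|U_{P\to L}|\le d_{P,L}\max|J|/T$ is then invariant, and is reached within $n$ steps. On it the iteration contracts the maximum norm.

A symmetric $b_P$ is a law for four variables $\xi_L=s_is_j$ with product $1$. For given means $c_L$ in the interior of their range, $H_P$ is maximized by a law proportional to $\exp\sum_LK_{L\to P}\xi_L$. The maximum has Hessian $-\Sigma^{-1}$ in $c$, where $\Sigma$ is the covariance matrix. Since $c_L=\tanh(K_{L\to P}+U_{P\to L})$, we have $\Sigma_{LL'}=\Sigma_{LL}\,\partial U_{P\to L}/\partial K_{L'\to P}$ for $L'\ne L$. By (\ref{eq:contr}) and diagonal dominance, $\Sigma<2\,\mathrm{diag}\,\Sigma$. Hence $H_P-\frac12\sum_{L\in P}H_L$ is strictly concave in $c$, and $F$ is strictly convex in $c$. The fixed point of (\ref{eq:dual}) gives a stationary point of this function, and so its unique minimum.
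\end{proof}

\section{Zero temperature limit of the Plaquette-CVM approximation}
\label{zero}

We view plaquettes as the nodes of the dual lattice and links as its edges. A plaquette is frustrated if the product of its couplings is negative. A spin configuration breaks an odd number of links of a frustrated plaquette, and an even number otherwise. Thus the vectors $x$ that come from beliefs form a polytope $X$, defined by the condition that each restriction $x|_P$ is a mixture of $0/1$ vectors of the right parity. Equivalently \cite{jeroslow},
\begin{equation}
x|_P\in[0,1]^4,\qquad \|x|_P-a\|_1\ge1\quad\text{for all }a\in\{0,1\}^4\text{ of the wrong parity}.
\label{eq:parity}
\end{equation}
Every $x\in X$ comes from a symmetric belief, and the integer points come from spin configurations. We need the following version of the half-integrality in \cite{axvig}.

\begin{lemma}\label{lem:vertex}
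At a vertex of $X$, the links with $0<x_L<1$ have $x_L=1/2$ and form node-disjoint cycles of the dual lattice, called \emph{contours}. Each plaquette of a contour imposes $x_L=x_{L'}$ or $x_L=1-x_{L'}$ on its two contour links. The second relation occurs an odd number of times on each contour.
\end{lemma}

\begin{proof}
Fix the integer coordinates. Let $f$ be the number of fractional links, and $f_P$ the number in $P$. Parity excludes $f_P=1$. If $f_P=2$, the plaquette imposes one of the two stated relations. If $f_P\ge3$, at most one of the inequalities indexed by $a$ in (\ref{eq:parity}) is tight. Indeed, $\|x|_P-a\|_1+\|x|_P-a'\|_1=2$ forces $a$ and $a'$ to differ in exactly two places and $x|_P$ to be integer elsewhere.

At a vertex the tight constraints determine $x$, so
\[
f\le\#\{P:f_P>0\}\le\tfrac12\textstyle\sum_Pf_P\le f .
\]
Hence every $f_P$ is $0$ or $2$, and no boundary link is fractional. The relations around a cycle determine $x$ only if an odd number are of the second kind, and then $x=1/2$.
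\end{proof}

The shortest contour consists of the four links at one site. It absorbs an isolated frustrated plaquette at the price of two broken links, which no spin configuration can do.

The contours of a vertex $x^*$ cut the sample into connected \emph{domains}. Let $k_D$ be the number of holes of the domain $D$, each of which is bounded by one contour. We call $D$ \emph{balanced} if each of its holes contains an even number of contours, counting the one that bounds it. A domain without holes is balanced. Two adjacent domains are never both balanced, because a balanced inner domain occupies a hole with an odd number of contours.

\begin{lemma}\label{lem:fiber}
The beliefs with $x=x^*$ are parametrized by one number $\mu_D\in[-1,1]$ for each balanced domain. With $\mu_D=0$ for the other domains, $|m_i|=|\mu_D|$ for $i\in D$, and
\begin{equation}
S=\sum_D(1-k_D)\,h(\mu_D)=\ln2+\sum_{D\ \mathrm{balanced}}(k_D-1)\,\phi(\mu_D).
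\label{eq:euler}
\end{equation}
\end{lemma}

\begin{proof}
On a link inside a domain, $s_is_j$ surely equals $\eta_L=(1-2x^*_L)\,\mathrm{sign}J_L$, so $m_i=\eta_Lm_j$. Extend $\eta$ to contour links by rounding $x^*_L$ down to $0$. By Lemma~\ref{lem:vertex}, the product of $\eta$ around a plaquette is $-1$ for an odd number of plaquettes on each contour, and for no others. Therefore, if a set $W$ of plaquettes contains each contour entirely or not at all,
\begin{equation}
\prod_{L\in\partial W}\eta_L=(-1)^{\text{number of contours in }W}.
\label{eq:hol}
\end{equation}
Apply this to the interior of any cycle of $D$, and to the plaquettes on or inside the contour of each hole. It follows that $\eta$ has product $1$ on all cycles of $D$ exactly when $D$ is balanced. In that case the equations $m_i=\eta_Lm_j$ leave one free parameter. Otherwise they force $m=0$ on $D$.

A plaquette inside a domain is determined by one spin. A contour plaquette is determined by the two spins of either contour link, whose law is $(1+m_is_i+m_js_j)/4$. This is always non negative, since one of $m_i,m_j$ vanishes. This proves the parametrization.

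The plaquettes and links of a contour are equally numerous and have equal entropies, so they cancel in (\ref{eq:F}). Every region inside $D$ has entropy $h(\mu_D)$. By Euler's formula, the number of sites minus links plus plaquettes of $D$ is $1-k_D$. The omitted boundary sites and links cancel in this count. Finally $\sum_D(1-k_D)=1$, since there is one more domain than there are contours.
\end{proof}

\section{Re-entrance on single instances}
\label{single}

Equation (\ref{eq:euler}) shows both sides of the competition. Every hole gives an entropic reward for magnetizing a domain, but a single odd hole forbids it. In this section the sample is fixed, and we assume that $E$ has a unique minimum $x^*$ on $X$. For given signs, ties between vertices occur only on finitely many hyperplanes. The assumption therefore holds almost surely for couplings with a density.

\begin{theorem}\label{th:single}
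Let $\nu=\sum(k_D-1)$, summed over the balanced domains of $x^*$ with at least two holes.

(a) As $T\to0$,
\[
\Fpara=E(x^*)-T\ln2+o(T),\qquad \Fpara-\Fmin=\nu\,T\ln2+o(T).
\]
For minimizers, $|m_i|\to1$ on balanced domains with at least two holes, and $m_i\to0$ on unbalanced domains and on domains without holes.

(b) If no balanced domain has a hole, there is $T_0>0$ such that the paramagnetic solution is the only minimizer for all $0<T<T_0$. This is the case whenever no contour encloses another.
\end{theorem}

For part (a), compare a minimizer $b$ with any belief $b'$ lying over $x^*$. We get $0\le E(b)-E(x^*)\le T(S(b)-S(b'))$. Since $S$ is continuous, every limit point of $b$ lies over $x^*$ and maximizes (\ref{eq:euler}), and $E(b)-E(x^*)=o(T)$. The same argument among symmetric beliefs gives $\Fpara$. This proves (a).

Part (b) requires more, because $S$ is singular at the limit point and small magnetizations have to be excluded. Let $b$ be a minimizer. By (a), it tends to the symmetric belief $b^*$ over $x^*$. In the rest of the section, $c$ and $C$ are positive constants that depend only on the sample.

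\subsection{The entropy gained by symmetrizing}

We first pass to triangles, a standard equivalence \cite{welling}. Add a diagonal link without energy to each plaquette. Replace $H_P$ by the entropies of the two triangles minus that of the diagonal. This can only increase $S$. It leaves $S$ unchanged when the triangles are conditionally independent given the diagonal, and consistent triangle beliefs can always be glued in this way. So the minimizers of the two problems correspond. Call \emph{cells} the triangles together with one extra copy of each boundary link. Every link now lies in two cells, and
\[
S=\sum_{\text{cells}}H-\sum_{\text{all links}}H_L+{\sum_i}'H_i .
\]

The configurations of a region come in pairs $\{s,-s\}$. A pair has \emph{weight} $w=b(s)+b(-s)$ and \emph{bias} $r=|b(s)-b(-s)|/w$, with $r=0$ if $w=0$. Let $\bar b$ be the average of $b$ and its spin reversal. Passing from $b$ to $\bar b$ raises the entropy of each region by $\sum w\phi(r)$, and does not change the energy.

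Call a pair \emph{rare} if its weight under $b^*$ is zero, and \emph{common} otherwise. Links inside a domain, which we call \emph{rigid}, have one rare pair. The other links have none. A triangle inside a domain has three rare pairs, each violating two rigid links. Any other triangle has one rigid link, two rare pairs violating it, and two common pairs. These last triangles form a ring along each contour, with as many non rigid links as triangles.

Form a multigraph whose nodes are the rigid links and an extra node $0$. Each rare pair $e$ of a cell is an edge. It joins the two links that it violates or, if it violates only one, joins that link to $0$. Let $y_L$ and $r_L$ be the weight and bias of the rare pair of $L$. Put $r_0=0$ and
\[
\delta=\max_ew_er_e,\qquad \Delta=\sum_{\text{nodes }v}\ \sum_{e\ni v}w_e(r_e-r_v)^2 .
\]
In each of the two cells containing $L$, the edges at $L$ have total weight $y_L$, and their signed biases average to that of $L$. Assign half of each term $w_e\phi(r_e)$ to each end of $e$. Since $\phi''\ge1$, the rare pairs contribute
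\[
\sum_ew_e\phi(r_e)-\sum_Ly_L\phi(r_L)\ge\Delta/4
\]
to $S(\bar b)-S(b)$.

For the common pairs, let $\mu_D$ now be the magnetization of a chosen site of $D$, so that $\mu\to0$. Across a rigid link $m_i=\eta_Lm_j+O(\delta)$. Hence $m_i=\pm\mu_D+O(\delta)$ on $D$, and $\mu_D=O(\delta)$ if $D$ is unbalanced. Up to errors $o(|\mu|^2)+O(|\mu|\delta+\delta^2)$, the common pair of a region inside $D$ contributes $\mu_D^2/2$. To the same accuracy, the two common pairs of a region shared by $D$ and $D'$ contribute $(\mu_D^2+\mu_{D'}^2)/2$.

The latter terms cancel along each ring, and the former add up to $\frac12\sum_D(1-k_D)\mu_D^2$. By hypothesis $k_D=0$ on balanced domains. As $b$ is a minimizer, for small $T$
\begin{equation}
0\ge S(\bar b)-S(b)\ge\Delta/4+c|\mu|^2-C\delta^2 .
\label{eq:sym}
\end{equation}
If $\delta=0$, then $\mu=0$, all biases vanish and $b$ is symmetric. It remains to exclude $\delta>0$.

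\subsection{Removing closed domain walls}

Suppose that $\delta>0$ along a sequence $T\to0$. Let it be attained at an edge $e_*$, of weight $w_*\to0$. Let $A$ be the set of nodes connected to $e_*$ by edges of weight at least $w_*^{3/2}$. If $0\in A$, the bias falls from $\delta/w_*$ to $0$ along a path of bounded length. Then $\Delta\ge c\,\delta^2w_*^{-1/2}$, contradicting (\ref{eq:sym}). So $0\notin A$.

Split the edge weights as $w=w^{\rm in}+w^{\rm cut}+w^{\rm out}$, according to whether an edge has two, one or no ends in $A$. With $Y=\|w^{\rm in}\|_1$,
\[
\delta\le w_*\le Y,\qquad \|w^{\rm cut}\|_1\le CY^{3/2}.
\]
The part $w^{\rm in}$ describes almost closed domain walls. We show that they cost more energy than their entropy can repay.

Let $\mathcal K$ be the cone of non negative edge weights for which the two cells at each rigid link have equal totals. Every small element of $\mathcal K$ determines a unique symmetric belief, which depends affinely on it. Indeed, the only remaining unknowns are the correlations $c_L$ of the non rigid links. Each ring triangle fixes $c_L-c_{L'}$ or $c_L+c_{L'}$ as a linear function of its rare weights. By Lemma~\ref{lem:vertex} the number of sums is odd on each ring, so this system is invertible.

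The energy of this belief is $E(x^*)+\mathcal E(w)$, with $\mathcal E$ linear. By uniqueness of $x^*$ and Lemma~\ref{lem:fiber}, $\mathcal E>0$ on $\mathcal K\setminus\{0\}$. Hence $\mathcal E(w)\ge c\|w\|_1$ on $\mathcal K$. The entropy is a Lipschitz function of $w$, coming from the common pairs and factors $\ln 2$, plus
\[
G(w)=-\sum_ew_e\ln w_e+\sum_Ly_L\ln y_L,\qquad y_L=\tfrac12\sum_{e\ni L}w_e .
\]

By Hoffman's bound, both $w^{\rm in}$ and $w^{\rm out}$ are within $CY^{3/2}$ of $\mathcal K$. Let $b'$ be the symmetric belief given by the point $w'\in\mathcal K$ nearest to $w^{\rm out}$. Then
\[
E(b)-E(b')=\mathcal E(w^{\rm in})+O(Y^{3/2})\ge cY .
\]
The function $G$ is H\"older continuous with exponent $2/3$, and the edges of $w^{\rm in}$ and $w^{\rm out}$ share no node. Hence $G(w)=G(w^{\rm in})+G(w')+O(Y)$. No edge of $w^{\rm in}$ ends at $0$, so $\sum_ew_e=\sum_Ly_L$ for such weights. On them $G$ is therefore homogeneous of degree one, and $G(w^{\rm in})=O(Y)$.

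With (\ref{eq:sym}) this gives $S(b')\ge S(\bar b)-CY\ge S(b)-C'Y$. Thus $F(b')-F(b)\le-(c-C'T)Y<0$ for small $T$. This contradiction completes the proof of Theorem~\ref{th:single}.

\section{Magnetized islands in large systems}
\label{large}

To have $\nu>0$ takes at least four contours, arranged as two nested pairs. Such patterns are rare, but a large sample contains them. The next result needs no uniqueness assumption, and covers both bimodal and Gaussian couplings. Its constants do not deteriorate as $T\to0$.

\begin{theorem}\label{th:large}
Let the couplings be independent, with a common law whose support contains $1$ and $-1$. There are $c,T_0>0$ such that, with probability tending to one as $n\to\infty$, for all $0<T\le T_0$ we have $\Fpara-\Fmin\ge cTN$, and every minimizer has $\qEA\ge c$.
\end{theorem}

\begin{proof}
Draw five squares of even side in the dual lattice, at mutual distance at least $5$. Four of them form two nested pairs placed side by side, and the fifth surrounds both pairs. On each square call every second plaquette an \emph{anchor}, starting from a corner. Choose the signs of the couplings so that the frustrated plaquettes are the anchors and one more plaquette on each square. Each square then carries an odd number of them.

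Let $x^*$ be $1/2$ on the squares and $0$ elsewhere, and let $b^*$ be the symmetric belief over it. The domain $D$ just inside the fifth square is balanced and has two holes. Surround the pattern by consecutive concentric square circuits of links $\rho_0,\dots,\rho_R$, with $\rho_0$ at distance at least $5$ from it. Take all other plaquettes inside $\rho_R$ unfrustrated.

For $x\in X$ let $G_j$ be the sum of $x$ strictly inside $\rho_j$, minus the number of anchors. Anchors share no links, and each needs total $x$ at least $1$, so $G_0\ge0$. If $G_0=0$, only links of anchors are used inside $\rho_0$. A neighbor of an anchor that is off the squares is unfrustrated and touches no other anchor, so the link to it is unused too. The parity relations then give $x=x^*$ inside $\rho_0$.

Let $\zeta$ be the difference between the belief of Lemma~\ref{lem:fiber} with $\mu_D=1/2$ and $b^*$. It is odd under spin reversal, and is supported on plaquettes touching $D$. Both $b^*$ and $b^*+\zeta$ are positive wherever $\zeta\ne0$. By (\ref{eq:euler}), adding $\zeta$ to $b^*$ raises $S$ by $\phi(1/2)$. Compactness gives a $\kappa>0$, independent of $R$, with the following property:
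\begin{quote}
$(*)$ If $G_0\le\kappa$ and all $|m_i|\le\kappa$ inside $\rho_0$, then $b+\zeta$ is a belief with the same energy as $b$, and with entropy larger by at least $\phi(1/2)/2$.
\end{quote}

Suppose instead that $G_0>\kappa$. We have $G_{j+1}\ge G_j+x(\rho_j)$ and $G_R=O(R^2)$. If $R$ is fixed large enough, $G_j$ cannot grow by a factor $5/4$ at every step, so $x(\rho_j)\le G_j/4$ for some $j$. We modify $x$ strictly inside this $\rho_j$.

For $L\in\rho_j$, take the plaquette on the inner side of $L$ and a site of it that is not on $\rho_j$. Consider the vector equal to $x_L$ on $L$ and to $x_L/2$ on the four links at that site. It satisfies the even parity conditions on all plaquettes inside $\rho_j$. These conditions are preserved by the coordinatewise operation $(z,z')\mapsto z+z'-2zz'$, which adds independent samples modulo $2$. Combine the vectors of all $L\in\rho_j$ in this way, and add $x^*$. The result agrees with $x$ on $\rho_j$, and defines a new point of $X$. The sum of $x$ has dropped by at least $G_j-2x(\rho_j)\ge\kappa/2$. If all $|J_L|$ inside $\rho_R$ are close enough to $1$, the energy drops by at least $\kappa/2$.

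Now tile the sample with disjoint squares of the size of $\rho_R$. With probability tending to one, at least $c_1N$ tiles carry the required couplings, for some $c_1>0$. Since $|S|\le CN$, both the minimizers and the paramagnetic solution have $E\le\min_XE+2CTN$. Modifications in different tiles are compatible, so at most $4CTN/\kappa$ of these tiles have $G_0>\kappa$. For small $T$, at least $c_1N/2$ have $G_0\le\kappa$. By $(*)$, a minimizer has a site with $|m_i|>\kappa$ in each of them. For the paramagnetic solution, $(*)$ applies in all of them at once.
\end{proof}

\section{Re-entrance temperature at weak disorder}
\label{weak}

Theorem~\ref{th:large} might suggest that re-entrance is only a finite size effect. We now show that it also occurs in the thermodynamic limit, where it can remove almost all of the magnetization. Let the couplings be independent, equal to $-1$ with probability $p$ and to $1$ otherwise. Let $\Egs$ be the true ground state energy, with the convention of (\ref{eq:F}). In this section $n\to\infty$ is taken first, estimates hold with probability tending to one, and $O(\cdot)$ and $o(\cdot)$ refer to the subsequent limit $p\to0$.

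\begin{theorem}\label{th:weak}
Fix $\tau>0$ and let $T=\tau p^3$. Then
\begin{align*}
\Fpara&=\Egs-\bigl(1948+o(1)\bigr)\,p^5N,\\
\Fmin&=\Egs-\bigl(\max\{1948,\,6\tau\ln2\}+o(1)\bigr)\,p^5N .
\end{align*}
Put $\tau_*=974/(3\ln2)\simeq468.4$. Every minimizer has $\qEA=o(1)$ if $\tau<\tau_*$, and $\qEA=1-o(1)$ if $\tau>\tau_*$.
\end{theorem}

Two kinds of defects compete. Two negative bonds at a site leave a free spin, whose entropy the CVM counts only if the surroundings are magnetized. Certain sets of five negative bonds are accommodated more cheaply by two contours than by any spin configuration, but only if the surroundings are not magnetized.

\subsection{Isolating the defects}

Group the negative bonds by joining those within distance $1000$ in the maximum norm. Make positive all bonds in groups of six or more, and all bonds within $1000$ of the boundary. This changes $\Egs$ and every $F(b)$ by $O(p^6)N$. We may thus work with the modified sample, provided we treat all beliefs within $O(p^6)N$ of the minimum.

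Surround each remaining negative bond by a rectangle with margin $30$. As long as two rectangles intersect, replace them by the smallest rectangle containing both. Sides stay below $320$, so different groups never merge. We obtain disjoint \emph{boxes}, each with at most five negative bonds, all far from its perimeter.

Regard a box $B$ as a sample in its own right. Let $\lambda_B$ be the minimum of $x(B)$ over its beliefs, and $g_B\le5$ the minimum over its spin configurations. By Lemma~\ref{lem:vertex}, an optimal vertex uses at most ten links. Each connected component of these links in the dual lattice touches a frustrated plaquette, since otherwise it could be erased. So optimal points vanish on and near the perimeter, and the same holds for optimal spin configurations. Solutions of different boxes can therefore be pasted together, and
\begin{equation}
\Egs=2\sum_Bg_B,\qquad \min_XE=2\sum_B\lambda_B .
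\label{eq:paste}
\end{equation}
By (\ref{eq:hol}) applied to the perimeter, an optimal vertex has an even number of contours. A contour has even length at least $4$, and so contributes an integer at least $2$ to $x(B)$.

If $B$ has at most two negative bonds, it follows that all optimal vertices are spin configurations. The broken links of such a configuration differ from the negative bonds by closed dual cycles, of total length at most $4$. So either the optimum is unique, with all spins aligned, or there are two negative bonds meeting at a site $z$. In the second case all spins but $s_z$ are aligned, $s_z$ is arbitrary, and we call $B$ a \emph{free spin box}. There are $(6+o(1))p^2N$ such boxes.

\subsection{Counting dipoles}

A \emph{charge} is either a single plaquette, or three plaquettes around a site, consisting of two \emph{ends} and an \emph{elbow}. There are five shapes up to translation. The \emph{halo} of a single plaquette consists of the plaquettes within dual graph distance $2$. The halo of a triple consists of its ends and their neighbors.

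Let $u$ and $v$ be the sum and the difference of the integer coordinates of a plaquette. In these coordinates a halo consists of all plaquettes in a rectangle whose corners are plaquettes. The sides are $4$ and $4$ for a single plaquette, and $4$ and $2$ for a triple. A \emph{dipole} is a set of five negative bonds whose frustrated plaquettes form two charges with disjoint halos. Five parallel bonds cut by a straight dual path are an example.

\begin{lemma}\label{lem:dipole}
(a) If the negative bonds of $B$ form a dipole, there is a diagonal staircase path $\gamma$ through $B$ with the following property. Let $\gamma_{ij}$ be a stretch of $\gamma$ that crosses $B$, has endpoints $i,j$, and contains no negative bond outside $B$. Then every belief satisfies
\begin{equation}
x(B\cup\gamma_{ij})\ge4+\tfrac12|m_i+m_j| .
\label{eq:dipole}
\end{equation}

(b) For these boxes $\lambda_B=4$ and $g_B=5$. For all other boxes $\lambda_B=g_B$.

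(c) There are $974$ dipoles up to translation.
\end{lemma}

\begin{proof}
(a) Attach a set $A$ of links to each charge. For a triple, take the eight links of its ends. Both ends are frustrated, so $x(A)\ge2$. For a single plaquette $P$, take the sixteen links of its four neighbors. The links of $P$ carry total $x$ at least $1$. Each neighbor is unfrustrated, so its three other links carry at least as much as the one it shares with $P$. Again $x(A)\ge2$. The links of $A$ join plaquettes of the halo, so the two sets $A_1,A_2$ are disjoint.

If the two rectangles met, their intersection would contain either two adjacent integer points or a corner, and hence a plaquette. So they are separated in $u$ or in $v$. Say they lie in $u\le k$ and $u\ge k+1$. The links between these two levels form a staircase $\gamma$, disjoint from $A_1$ and $A_2$. It contains an odd number of the five bonds, since a charge has an odd number of plaquettes. Summing $|m_a-J_{aa'}m_{a'}|\le2x_{aa'}$ along it gives $|m_i+m_j|\le2x(\gamma_{ij})$. This proves (\ref{eq:dipole}).

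(b) For a dipole, a contour of length four through each charge gives $x(B)=4$. Inequality (\ref{eq:dipole}), with $i,j$ on the perimeter, gives $\lambda_B\ge4$. It also gives $g_B\ge5$, since the perimeter is aligned in a ground state.

Conversely, suppose $\lambda_B<g_B\le5$. An optimal vertex then consists of exactly two contours of length four, and nothing else. By Lemma~\ref{lem:vertex}, the frustrated plaquettes form two charges. Say that a set of links \emph{joins} a charge to a plaquette $Q$ if the plaquettes that it meets an odd number of times form the symmetric difference of the charge and $\{Q\}$. A charge can be joined to any $Q$ in its halo by at most two links. For a triple, go from $Q$ to the nearest end, and add the link from the other end to the elbow. If the halos intersected, we would thus have $g_B\le4$. So the negative bonds, of which there must be five, form a dipole.

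(c) Apply the proof of (a) to the configuration $s\equiv1$. A dipole has exactly two bonds in each $A$, and one bond on $\gamma$, between plaquettes $Q$ and $Q'$. The two bonds in $A_1$ join the first charge to $Q$, and those in $A_2$ join the second charge to $Q'$.

For a single plaquette the two bonds are a dual path of length two. For a triple they are one link of each end. These either lead to the same plaquette, in which case $Q$ is the elbow, or lead to the elbow and to $Q$. In all cases $Q$ is on the boundary of the rectangle. There is one choice of the two bonds if $Q$ is a corner, and there are two if it is the midpoint of a side of length $4$. Thus the number of choices with $Q$ on a given side equals the length of that side. Conversely, any such choices with adjacent $Q,Q'$ and disjoint halos give a dipole.

Fix an ordered pair of shapes, with side lengths $(a_u,a_v)$ and $(a'_u,a'_v)$. In the coordinates $(u,v)$ we have $Q'-Q=(\pm1,\pm1)$. The second halo lies beyond the first in the direction $+u$ exactly when $Q$ and $Q'$ are on the facing sides and the step in $u$ is $+1$. The step in $v$ is free, so there are $2a_va'_v$ choices. Adding the four directions counts twice the four corner to corner placements. This leaves $4a_ua'_u+4a_va'_v-4$ dipoles. Over the five shapes, each of $a_u$ and $a_v$ sums to $4+4+4+2+2=16$. The total is
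\[
4\cdot16^2+4\cdot16^2-4\cdot25=1948 .
\]
A dipole determines its two charges, because a single plaquette has no frustrated neighbor, an end has only its elbow, and an elbow has at least two. Each dipole has therefore been counted exactly twice.
\end{proof}

The number of dipole boxes is thus $N_d=(974+o(1))p^5N$, and $\min_XE=\Egs-2N_d$ by (\ref{eq:paste}).

\subsection{Free energy of the two solutions}

Two trial beliefs give the upper bounds in Theorem~\ref{th:weak}. Pasting optimal vertices gives a vertex of $X$, whose symmetric belief has $F=\Egs-2N_d-T\ln2$. Alternatively, take a ground state and make its free spins independent and uniform. The CVM entropy of a product measure is exact, so this belief has $F=\Egs-(6+o(1))p^2NT\ln2$.

For the lower bounds, let $b$ be any belief with $F(b)\le\Egs$. Define its excess by
\[
\Xi=\sum_B\bigl(x(B)-\lambda_B\bigr)+x(\text{links in no box}),\qquad\text{so that}\quad E(b)=\Egs-2N_d+2\Xi .
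\]
All terms of $\Xi$ are non negative. There are finitely many kinds of boxes. By Hoffman's bound, $b$ restricted to $B$ is therefore within $C(x(B)-\lambda_B)$ of a belief of minimal energy on $B$. In particular the perimeters carry total $x$ at most $C\Xi$. Let $m_B$ be the magnetization at the lower left corner of $B$.

\emph{Entropy.} Up to $O(n)$, $S$ is the sum over plaquettes of
\[
H_P-H_{\text{left link}}-H_{\text{bottom link}}+H_{\text{lower left site}} .
\]
This term is H\"older continuous with exponent $1/2$, and vanishes when the four spins are surely aligned. For a belief of minimal energy on a free spin box, the four plaquettes and four links at $z$ cancel. The terms of the box then add up to $h(m_z)-h(m_B)\le\phi(m_B)$. There are only $O(p^3)N$ boxes with three or more negative bonds. By the Cauchy-Schwarz inequality,
\begin{equation}
S(b)\le\sum_{B\text{ free spin}}\phi(m_B)+O(p^3)N+C\sqrt{N\Xi}.
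\label{eq:S}
\end{equation}
With $F(b)\le\Egs$ this gives $\Xi\le O(p^5)N+O(p^3)\sqrt{N\Xi}$. Hence $\Xi=O(p^5)N$, and the last two terms of (\ref{eq:S}) are $o(p^2)N$.

\emph{Coarse graining.} Let $\tilde m_i=m_B$ on each box $B$, and $\tilde m_i=m_i$ elsewhere. Since $|m_i-m_j|\le2x_{ij}$ on positive bonds,
\[
V=\sum_{\langle i,j\rangle}|\tilde m_i-\tilde m_j|\le C\Xi=O(p^5)N .
\]
We use three lengths, the integer parts $\ell_1,\ell_2,\ell_3$ of $p^{-1/2}$, $p^{-2}$ and $p^{-11/4}$. Tile the sample with blocks of side $\ell_3$. Let $M$ be the mean of $\tilde m$ on a block, regarded as a function of position, and let $\langle\cdot\rangle$ denote the average over blocks. Joining pairs of sites of a block by a horizontal and a vertical segment gives
\begin{equation}
\sum_i|\tilde m_i-M_i|\le C\ell_3V=o(p^2)N .
\label{eq:poinc}
\end{equation}

The expected numbers of free spin boxes and of dipoles in a block both diverge as $p\to0$. Their variances are at most a constant times their means, since the defining events have a bounded range of dependence. On average over blocks, both numbers therefore equal their means up to a relative error $o(1)$. This statement concerns the disorder only, so it can be used for all $b$ at once. With (\ref{eq:S}), (\ref{eq:poinc}) and the uniform continuity of $\phi$, we get
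\begin{equation}
S(b)\le\bigl(6\langle\phi(M)\rangle+o(1)\bigr)p^2N .
\label{eq:S2}
\end{equation}

\emph{Energy.} Dipoles are too sparse for (\ref{eq:poinc}) to control the magnetization next to them, so we average in stages. Call a dipole \emph{good} if its staircase meets no other box within $2\ell_1$ steps of its own, and there is no other dipole and no block boundary within distance $20\ell_2$. The fraction of dipoles that are not good is $O(p\ell_1+p^5\ell_2^2+\ell_2/\ell_3)=o(1)$.

For a good dipole $d$, choose $\ell_1$ sites in distinct rows on each of these two arms of the staircase. Let $\bar m_+$ and $\bar m_-$ be the mean magnetizations of the two sets. Averaging (\ref{eq:dipole}) shows that the box and its arms contribute at least $\frac12|\bar m_++\bar m_-|$ to $\Xi$.

Let $\Omega_d$ be the neighborhood of $d$ of radius $5\ell_2$, and $V_d$ the part of $V$ inside it. Translate either set of sites by $(a,a')$, with $0\le a,a'<\ell_2$. The horizontal shift changes the mean of $\tilde m$ by at most $V_d/\ell_1$, because the rows are distinct. Averaging over $a$ gives $\ell_1\ell_2$ points, at most $\ell_1$ in each column. The vertical shift then changes the mean by at most $V_d/\ell_2$. After averaging over $a'$, no site has weight above $\ell_2^{-2}$. Hence, with $M_d$ the block mean at $d$,
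\[
|\bar m_\pm-M_d|\le\frac{2V_d}{\ell_1}+\frac1{\ell_2^2}\sum_{i\in\Omega_d}|\tilde m_i-M_i| .
\]
The sets $\Omega_d$ are disjoint, so these errors add up to $O(V/\ell_1+\ell_3V/\ell_2^2)=o(p^5)N$. We conclude that
\begin{equation}
\Xi\ge\bigl(974\langle|M|\rangle-o(1)\bigr)p^5N .
\label{eq:Xi}
\end{equation}

\emph{Conclusion of the proof.} Combine (\ref{eq:S2}) and (\ref{eq:Xi}), and use the convexity bound $\phi(M)\le|M|\ln2$. This gives
\[
\frac{\Egs-F(b)}{p^5N}\le1948\bigl(1-\langle|M|\rangle\bigr)+6\tau\ln2\,\langle|M|\rangle+o(1).
\]
For symmetric beliefs $M=0$. Both formulas of Theorem~\ref{th:weak} now follow from the trial beliefs. Moreover, a belief within $o(p^5)N$ of the minimum must have $\langle|M|\rangle=o(1)$ if $\tau<\tau_*$, and $\langle|M|\rangle=1-o(1)$ if $\tau>\tau_*$. The boxes cover $O(p)N$ sites, so (\ref{eq:poinc}) gives $\qEA=\langle M^2\rangle+o(1)$. This completes the proof.

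\section{Summary and Conclusions}
\label{end}

We have given a mechanism for the return of the paramagnetic solution, the phenomenon reported in \cite{source}. At low temperature the plaquette-CVM lowers its energy with half-broken contours that no spin configuration can realize. A magnetization changes sign when carried around one contour, and must therefore vanish on a rigid domain that has an odd hole. For generic couplings, a sample becomes exactly paramagnetic when no balanced domain has a hole, and stays magnetized when one has two or more. Large samples, bimodal or Gaussian, keep a positive density of magnetized sites down to zero temperature.

At weak disorder the entropy of free spins, of density $6p^2$, competes with the energy of dipoles, of density $974p^5$. On the scale $T\sim p^3$ the free energy has a corner at $T_*\simeq468\,p^3$, where $\qEA$ jumps between $1$ and $0$. The true model is ferromagnetic at small $p$ and low $T$ \cite{horiguchi}, as is the average case CVM phase diagram of \cite{replica}. Below $T_*$ the global minimum of the single instance functional is thus the wrong solution, and an algorithm that finds it will miss the ferromagnetic order.

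Some questions remain open. Theorem~\ref{th:single} does not decide the magnetization of a balanced domain with exactly one hole. It also does not classify individual $\pm J$ samples whose linear program is degenerate, so it need not apply to the particular samples of \cite{source}. Finally, we have established the jump in the limit $p\to0$, and have not shown that it remains a strict discontinuity at fixed $p$.

\end{document}
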